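# Who Gets the Center? Schelling Segregation with a Common Favorite Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schelling's model explains how tolerant agents of two types separate, but it does not say which type obtains the better locations. We study this question in the Swap Schelling Game of Chauhan, Lenzner and Molitor in which all agents use the distance to one common center as a tie-breaker. We consider tori of any fixed dimension, a random initial placement with minority share $p<\frac12$, and uniformly random improving swaps. The window is large, and the torus is large compared to the window.

For every tolerance $\tau\in(p,\frac12]$, the minority almost vanishes from a ball around the center which contains more than half of all nodes. For $\tau=\frac12$, segregation is complete up to an arbitrarily small fraction of the agents: the majority takes the best nodes and the minority the worst. In contrast, if $\tau$ is below a dimension-dependent multiple of $p$, then no order of improving swaps displaces the minority.

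## 1 Introduction

Residential segregation determines who lives next to whom. It also determines who lives in the desirable parts of a city. Schelling's model [14] addresses the first aspect. Agents of two types occupy a line or a grid, and they try to relocate if less than a $\tau$-fraction of their neighbors share their type. Homogeneous clusters form even for tolerant agents, that is, for $\tau\le\frac12$. All locations are alike, so the second aspect does not arise.

Chauhan, Lenzner and Molitor [6] turned this process into a game with location preferences. In one of their variants all agents have the same favorite node, which we call the *center*. Its attraction is as weak as possible, since it only breaks ties. They proved that improving swaps converge on regular networks. We ask what these swaps converge to: *which type gets the center?*

The rules treat both types alike, nobody has an income, and every swap benefits both participants. Nevertheless, the outcome can be extremely one-sided. A content agent trades her location only for a more central one, whereas a discontent agent accepts a longer distance in exchange for better neighbors. We prove that, when initially only the minority is typically discontent, this asymmetry sorts the population on the scale of the whole city.

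### 1.1 Related Work

Young [16] and Zhang [17] obtained segregation as the stochastically stable outcome of perturbed dynamics, in which agents occasionally make harmful moves. Without perturbation, Brandt et al. [5] showed that for two equally likely types on a ring with $\tau=\frac12$, the average length of the final runs is polynomial in the window size, regardless of the size of the ring. For $\tau$ slightly below $\frac12$, regions become exponentially large in the window size, on the ring [2] and on the two-dimensional torus [10].

The closest result to ours is by Barmpalias, Elwes and Lewis-Pye [3]. They consider a ring with minority share $p<\frac12$ and without location preferences, in the same asymptotic regime as we do. Their process reaches complete segregation if $\tau>\frac12$ and $\tau+p\neq1$. If $\tau\le\frac12$ and $p\le\frac14$, it is static: almost no node ever changes its type. Hence, for $\tau=\frac12$ and $p\le\frac14$, our result shows that a common tie-breaker turns almost no change into almost complete segregation.

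The game-theoretic work following [6] concentrates on the convergence, existence, complexity and welfare of equilibria, see e.g. [1, 4, 7, 8]. These papers drop the favorite nodes or replace them by stubborn agents who never move.

Models with attractive locations have been studied for agents who differ in income or wealth [9, 18]. Mossay and Picard [12] characterize the segregated equilibria of a continuous land market with two populations. We are not aware of an earlier proof that unperturbed Schelling dynamics with tolerant agents separate a center from a periphery.

We use several classical tools: the compactness method for mean-field limits [15], monotone couplings of spin systems [11], and an integral inequality in the spirit of Nagumo's uniqueness criterion [13]. The idea of approximating Schelling swaps by type changes of single nodes appears in [5].

### 1.2 Model and Notation

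The network is the torus $(\mathbb Z/L\mathbb Z)^d$ with $n=L^d$ nodes and the graph distance. The case $d=1$ is the ring. For a window size $w$, the neighborhood $N(u)$ consists of the nodes $v\ne u$ within distance $w$ of $u$. We write $k=|N(u)|=\Theta(w^d)$.

Every node hosts one agent of type $A$ or $B$. Let $\sigma(u)=1$ if the agent on $u$ has type $A$, let $\sigma(u)=0$ otherwise, and put
$$f(u)=\frac1k\sum_{v\in N(u)}\sigma(v).$$
The *ratio* of the agent on $u$ is $f(u)$ if she has type $A$ and $1-f(u)$ otherwise. She is *happy* if her ratio is at least $\tau$. Two neighbors of different types form a *colored pair*, and $\Phi$ is the number of colored pairs.

**The game.** We study the common favorite Swap Schelling Game (cf-SSG) of [6], with center $o$. The cost of the agent on $u$ is
$$\big(\max(0,\tau-\text{ratio}),\ \operatorname{dist}(u,o)+1\big),$$
and costs are compared lexicographically. A swap of two agents is *improving* if it strictly lowers both costs. A placement without an improving swap is *stable*.

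**Ranks.** The *rank* $r(u)$ is the fraction of nodes which are strictly closer to $o$ than $u$ is. Let $Z_y=\{u:r(u)<y\}$. At most $2n/L$ nodes have any given distance from $o$. Thus $Z_y$ is a ball around $o$ with $yn+O(n/L)$ nodes, and $|r(u)-r(v)|\le2\operatorname{dist}(u,v)/L$.

**The random process.** Initially each node independently has type $A$ with probability $p\in(0,\frac12)$. Then uniformly random improving swaps are executed until the placement is stable. We say that an event holds *for large windows* if there is a $w_0$ such that, for every fixed $w\geq w_0$, its probability tends to $1$ as $L\to\infty$. Here $w_0$ may depend on all other fixed parameters.

### 1.3 Our Contribution

Define
$$x_0=\frac{\tau(1-p)}{\tau(1-p)+p(1-\tau)}\qquad\text{and}\qquad c_d=\frac{d!}{2(2d)^d}.$$
For $p<\tau\le\frac12$ we have $\frac12<x_0\le1-p$, and $x_0=1-p$ if $\tau=\frac12$. Table 1 lists our results.

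| Tolerance | Order of swaps | Outcome |
|---|---|---|
| $\tau<c_d\,p$ | arbitrary | every $Z_y$ keeps minority share $p$ (Theorem 2) |
| $p<\tau\le\frac12$ | random | the minority leaves $Z_y$ for every $y<x_0$ (Theorem 3) |
| $\tau=\frac12$ | random | the majority fills $Z_{1-p}$ and the minority fills the rest (Corollary 1) |

*Table 1: Outcomes from a random initial placement. Each holds for large windows, up to $\varepsilon n$ agents, for any fixed $\varepsilon>0$.*

The main result is Theorem 3. Its proof has three parts.

1. At the start, the willingness to swap is decided by tiny random differences between neighborhoods, and the dynamics amplify these differences. We show that the outward drift of the minority outgrows them.
2. We follow the resulting order between inner and outer neighborhoods until the minority density near the center is $o(1/k)$.
3. A weighted potential function shows that the minority can then never return.

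We leave the range $c_d\,p\le\tau\le p$ open, and we do not claim that $x_0$ is optimal for $\tau<\frac12$.

## 2 Dynamic Properties of Arbitrary Improving Sequences

We first describe the improving swaps. That $\Phi$ decreases is Theorem 3 of [6].

**Lemma 1.** *Agents of the same type never swap. Let $\sigma(u)=1$ and $\sigma(v)=0$, and put $\Delta=f(v)-f(u)-\frac1k\mathbf 1[v\in N(u)]$. The swap of these two agents is improving if and only if $\Delta>0$ and each of them is unhappy or gets strictly closer to $o$. In this case $\Phi$ drops by $2k\Delta\ge2$. Hence every improving sequence has length at most $kn/4$.*

*Proof.* Agents of the same type would exchange their costs. For agents of different types, both ratios change by $\Delta$. If $\Delta\le0$, both agents would have to get closer to $o$, which is impossible. If $\Delta>0$, an unhappy agent improves, while a happy agent stays happy and improves exactly if she gets closer. Each agent loses $k\Delta$ neighbors of the other type, and $\Phi\le kn/2$. ∎

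The next theorem shows that a sufficiently thorough displacement is permanent.

**Theorem 1.** *Fix $w$, $\tau\le\frac12$ and $0<y<y'\le1$. If $Z_{y'}$ contains $m$ agents of type $A$, then after any improving sequence $Z_y$ contains at most $(k+1)m+O(n/L)$ agents of type $A$.*

*Proof.* Give node $u$ the weight
$$\omega(u)=\min\Big(1,\max\Big(0,\frac{y'-r(u)}{y'-y}\Big)\Big).$$
Let $\Psi$ be the sum, over all colored pairs, of the weight of the node of type $A$. Initially $\Psi\le km$.

Consider an improving swap on nodes $u_1,u_2$ with $r(u_1)\le r(u_2)$. Change first the type of $u_1$ and then that of $u_2$, and let $D_1,D_2$ be the two changes of $\Phi$. By Lemma 1 the agent on $u_1$ is unhappy. Since $\tau\le\frac12$, this gives $D_1\le-1$. Also $D_1+D_2\le-2$. The weights of neighbors differ by $O(1/L)$, so up to an error $O(1/L)$ the change of $\Psi$ is
$$\big(\omega(u_1)-\omega(u_2)\big)D_1+\omega(u_2)(D_1+D_2)\le-\omega(u_1).$$
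If the swap involves a node of $Z_y$, then $\omega(u_1)=1$. We have $\Psi\ge0$, and there are at most $kn/4$ swaps in total. Therefore at most $km+O(n/L)$ swaps involve $Z_y$. ∎

Very tolerant agents are not displaced at all. The constant in the following theorem is $\frac14$ on the ring and $\frac1{16}$ in two dimensions.

**Theorem 2.** *Let $\tau<c_d\,p$ and $\varepsilon>0$. For large windows, every placement reachable from the random initial placement by improving swaps has between $(py-\varepsilon)n$ and $(py+\varepsilon)n$ agents of type $A$ in $Z_y$, for all $y\in[0,1]$.*

*Proof.* Partition the torus into boxes whose sides have $\lfloor w/d\rfloor$ or $\lfloor w/d\rfloor+1$ nodes. Any two nodes of a box $Q$ are neighbors, and $|Q|/k\to2c_d$ as $w\to\infty$. Put $h=\tau k+1$. For large $w$ we have $p|Q|-2h\ge c|Q|$, with a constant $c\in(0,1)$.

A box with $j$ agents of type $A$ receives the potential
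$$\psi_Q(j)=\min\Big\{\big|j-p|Q|\big|,\ \ j+p|Q|-2h,\ \ |Q|-j+(1-p)|Q|-2h\Big\}.$$
This function is $1$-Lipschitz and at least $c\,\big|j-p|Q|\big|$. It equals its second term for $j\le h$ and its third term for $j\ge|Q|-h$.

The box of an unhappy agent contains fewer than $h$ agents of her type. Hence changing the type of her node lowers the potential by $1$. Every improving swap involves an unhappy agent, and the second type change raises the potential by at most $1$. So $\sum_Q\psi_Q$ never increases.

Initially this sum is $O(n/\sqrt k)$ with probability tending to $1$, by the law of large numbers for the independent boxes. Thus $\sum_Q\big|j_Q-p|Q|\big|=O(n/\sqrt k)$ in every reachable placement. The boxes cut by the boundary of $Z_y$ cover only $O(wn/L)$ nodes. ∎

## 3 Dynamic Properties of the Random Process

From now on let $p<\tau\le\frac12$ and $q=p(1-p)$. We use continuous time: every pair of nodes is activated at rate $1/n$ and swaps if this is improving. The resulting sequence of swaps is the random process defined above.

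### 3.1 The Limit of Large Networks

For fixed $w$ and $L\to\infty$, the surroundings of a node evolve as a spin system on $\mathbb Z^d$. We use the notation $N(u)$ and $f(u)$ on $\mathbb Z^d$ as well.

**Spin systems.** Let $\beta_t(z)\in[0,p]$ and $\delta_t(z)\in[0,1-p]$ be measurable. Start from independent Bernoulli($p$) values $\sigma(u)$. Every site has a Poisson clock of rate $1$, and every tick carries an independent uniform mark $U\in[0,1]$. At a tick of $u$ at time $t$:

- set $\sigma(u)=1$ if $U<\beta_t(f(u))$;
- set $\sigma(u)=0$ if $U>1-\delta_t(f(u))$;
- otherwise do nothing.

All our spin systems use the same initial values, clocks and marks. A tick preserves an inequality $\sigma\le\sigma'$ between two systems whenever their current rates satisfy $\beta\le\beta'$ and $\delta\ge\delta'$.

A *chain* is a sequence of ticks at decreasing times before $t$, such that the first is within distance $w$ of $0$ and each further one is within distance $w$ of its predecessor. A tick is *relevant* if it lies on a chain. The initial values and the relevant ticks determine $\sigma(0)$ and $f(0)$ at time $t$. The expected number of chains of length $j$ is
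$$((k+1)t)^j/j!.\tag{1}$$
So only finitely many ticks are relevant, and the system is well defined. Its law is translation invariant.

**Flows.** For a point $(x,\sigma)$ of $\Omega=[0,1]\times\{0,1\}^{\mathbb Z^d}$, write $X=x$, $S=\sigma(0)$ and $F=f(0)$. Following Lemma 1, write $(x,z)\to(x',z')$ if $z<z'$ and
$$(x<x'\text{ and }z<\tau)\quad\text{or}\quad(x>x'\text{ and }z'>1-\tau).$$
For a probability measure $\mu$ on $\Omega$, let
$$\beta^\mu(x,z)=\mu\big(S=1,\ (X,F)\to(x,z)\big),\qquad \delta^\mu(x,z)=\mu\big(S=0,\ (x,z)\to(X,F)\big).$$

A *flow* is a weakly continuous family $(\mu_t)_{t\ge0}$ with $\mu_t(S=1)=p$ such that $\mu_t$ is the law of $(X,\sigma^X_t)$. Here $X$ is an independent uniform rank, and $\sigma^x$ is the spin system with rates $\beta_t(x,\cdot)=\beta^{\mu_t}(x,\cdot)$ and $\delta_t(x,\cdot)=\delta^{\mu_t}(x,\cdot)$. The minority mass below rank $y$ is
$$M_t(y)=\mu_t(S=1,\ X<y).$$
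We will not need uniqueness of the flow.

**Lemma 2.** *Fix $w,T,y$ and $\alpha$. If every flow satisfies $M_T(y)<\alpha$, then with probability tending to $1$ as $L\to\infty$, the set $Z_y$ contains fewer than $\alpha n$ agents of type $A$ at time $T$.*

*Proof.* Let $\mu^L_t$ be the empirical distribution, over all nodes $v$, of $(r(v),\sigma_t(v+\cdot))$. Let $\varphi$ be a polynomial in $x$ times a function of finitely many sites. Put
$$\mathcal L^\mu\varphi=\sum_u\big[(1-\sigma(u))\beta^\mu(x,f(u))+\sigma(u)\delta^\mu(x,f(u))\big]\nabla_u\varphi,$$
where $\nabla_u\varphi$ is the change of $\varphi$ when $\sigma(u)$ is flipped.

By Lemma 1, the drift of $\mu^L_t(\varphi)$ is $\mu^L_t(\mathcal L^{\mu^L_t}\varphi)+O(1/L)$. The error covers pairs of equal rank, pairs at bounded distance, and the rank differences between nearby nodes. Jumps have size $O(1/n)$ and total rate at most $n$, so the martingale part has variance $O(t/n)$. By Doob's inequality, $\mu^L$ satisfies
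$$\mu_t(\varphi)=\mu_0(\varphi)+\int_0^t\mu_s(\mathcal L^{\mu_s}\varphi)\,ds\tag{2}$$
up to an error which tends to $0$ in probability, uniformly on bounded time intervals. Also, $\mu^L_0$ converges in probability to the product of the uniform and the Bernoulli($p$) measures.

Suppose that the conclusion fails with probability bounded away from $0$ along a sequence of values of $L$. Pass to a subsequence on which the above convergences are almost sure, for a countable family of functions $\varphi$ with dense span. Fix an outcome for which they hold and the conclusion fails infinitely often. Since $\Omega$ is compact and the drifts are bounded, the Arzelà–Ascoli theorem yields a continuous limit $(\mu_t)$. In this limit $X$ is uniform, $\mu_t(S=1)=p$ and $M_T(y)\ge\alpha$.

The quantity $\mu(\mathcal L^\mu\varphi)$ is the $\mu\otimes\mu$-integral of a bounded function which is continuous outside the null set $\{x=x'\}$. Hence the limit satisfies (2). By a monotone class argument it does so for all bounded measurable functions of $x$ and finitely many sites.

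Now regard the operators $\mathcal L^{\mu_s}$ as given. Then (2) is linear, and the law of $(X,\sigma_t^X)$ solves it too. If $|\varphi|\le1$ and $\varphi$ depends on $j$ sites, then $\mathcal L^{\mu_s}\varphi$ is a sum of $j$ terms, each bounded by $2$ and depending on at most $j+k$ sites. After $m$ iterations, the values of the two solutions on $\varphi$ differ by at most
$$2\,\frac{(2t)^m}{m!}\prod_{i=0}^{m-1}(j+ik).$$
This tends to $0$ for $t<1/(2k)$. Repeating the argument on consecutive time intervals shows that $(\mu_t)$ is a flow, a contradiction. ∎

The same compactness argument shows that flows exist. For the rest of Section 3 we fix an arbitrary flow for each $w$, and all asymptotics refer to $w\to\infty$. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(k^{-j})$ for every $j$, uniformly over the ranks and times considered.

We will use the following **locality principle**. Let $t\le k$. By (1) with $j=k^3$, all relevant ticks lie within distance $wk^3$ of $0$, except with negligible probability. This region has polynomially many sites. Suppose that an event, determined by the past and the current mark, has negligible probability uniformly over all sites and times. Integrating over the region and over time shows that, except with negligible probability, it occurs at no relevant tick.

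### 3.2 Comparison with Independent Sites

Define the simplified rates
$$\beta^\circ_t(y,\zeta)=\mu_t(S=1,X<y,F<\zeta),\qquad\delta^\circ_t(y,\zeta)=\mu_t(S=0,X>y,F>\zeta).$$
The first is nondecreasing and the second is nonincreasing in both arguments. For $\zeta<\tau$, the definition of $\to$ and the inequality $\tau\le1-\tau$ give
$$x\le y,\ z\le\zeta\ \Longrightarrow\ \beta_t(x,z)\le\beta^\circ_t(y,\zeta),\quad\delta_t(x,z)\ge\delta^\circ_t(y,\zeta),\tag{3}$$
$$x\ge y,\ z\ge\zeta\ \Longrightarrow\ \beta_t(x,z)\ge\beta^\circ_t(y,\zeta),\quad\delta_t(x,z)\le\delta^\circ_t(y,\zeta)+\mu_t(X<y,F>1-\tau).\tag{4}$$

**Lemma 3.** *Let $T\le k$, and let $y:[0,T]\to[0,1]$ and $\zeta:[0,T]\to(0,\tau)$ be measurable. Put $b(t)=\beta^\circ_t(y(t),\zeta(t))$ and $g(t)=\delta^\circ_t(y(t),\zeta(t))$, and let $\rho$ solve*
$$\dot\rho=(1-\rho)b-\rho g,\qquad\rho(0)=p.\tag{5}$$
*Assume $\rho\ge(\log k)^2/k$ on $[0,T]$, and put $\lambda=\sqrt{\rho/k}\,\log k$.*

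*(a) If $\rho+\lambda\le\zeta$ on $[0,T]$, then $\mu_t(X<\inf y,\ F\ge\zeta(t))$ is negligible on $[0,T]$.*

*(b) If $\rho-\lambda\ge\zeta$ and $\mu_t(X<y(t),F>1-\tau)$ is negligible on $[0,T]$, then $\mu_t(X>\sup y,\ F\le\zeta(t))$ is negligible on $[0,T]$.*

*Proof.* Let $\xi$ be the spin system with rates $b(t)$ and $g(t)$. At time $t$ its sites are independent with mean $\rho(t)$. By the Chernoff bound, a given neighborhood average deviates from $\rho(t)$ by $\lambda(t)$ or more with probability at most $2e^{-(\log k)^2/3}$. By locality we may assume that this happens neither at a relevant tick nor at site $0$ at the final time.

For (a), let $x<\inf y$. We show $\sigma^x\le\xi$ by induction along the relevant ticks. Just before such a tick at $u$, the inequality holds on $N(u)\cup\{u\}$. Hence $f(u)<\rho+\lambda\le\zeta$ in $\sigma^x$, and by (3) the tick preserves the inequality. At the final time we obtain $F<\zeta(t)$.

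For (b), let $x>\sup y$. The same induction with (4) gives $\sigma^x\ge\xi$. The extra term in (4) matters only if a mark falls into an interval of negligible length, which locality allows us to exclude. ∎

### 3.3 The Initial Phase

Let $t_*=(\tau-p)/2$. In this subsection $0<t\le t_*$ is fixed as $w\to\infty$, and $c,C>0$ denote constants which depend only on $d$, $p$ and $\tau$.

A site keeps its initial value unless its clock has ticked, which has probability at most $t$. By the Chernoff bound,
$$\Pr\big(f(u)\ge\tau\text{ in }\sigma^x_t\big)=\mathrm{negl}\qquad\text{for }t\le t_*.\tag{6}$$
So by (3) and (4), the true and the simplified rates differ only negligibly at levels $z<\tau$.

We have to exclude that the process stalls because all agents of type $A$ see larger values of $f$ than all agents of type $B$. A pattern of bounded size prevents this.

**Lemma 4.** *There is a finite set $W_0\subset\mathbb Z^d$ with the following property. For every large $w$ there are a set $W\supseteq W_0$ with $|W|\le C$ and a pattern in $\{0,1\}^W$ such that, in every configuration showing this pattern and for every real $z$, some $u\in W_0$ satisfies*
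$$\big(\sigma(u)=1\text{ and }f(u)<z\big)\quad\text{or}\quad\big(\sigma(u)=0\text{ and }f(u)>z\big).$$

*Proof.* Consider the Laurent polynomials $B_w=\sum_{\|u\|_1\le w}Y^u$ in $Y_1,\dots,Y_d$. Then
$$\sum_{w\ge0}B_ws^w=\frac1{1-s}\prod_{i=1}^d\frac{1-s^2}{(1-sY_i)(1-s/Y_i)}.$$
After cancelling $1-s$, this is a proper rational function of $s$ with simple poles $Y_i^{\pm1}$. Partial fractions give $B_w=\sum_i(a_iY_i^w+b_iY_i^{-w})$, where the rational functions $a_i,b_i$ do not depend on $w$.

Let $P=\sum_u\pi_uY^u$ be $1-Y_1$ times a common denominator of these functions, and let $W_0$ be its support. Then $P\ne0$ and $\sum_u\pi_u=0$. The support $W_1$ of $PB_w$ lies within bounded distance of the points $\pm we_i$. Thus it has bounded size, and it is disjoint from $W_0$ for large $w$.

On $W=W_0\cup W_1$, prescribe the value $1$ where $\pi_u>0$ and $0$ elsewhere. The sum $\sum_u\pi_u(kf(u)+\sigma(u))$ is the linear combination of the values $\sigma(v)$ with the coefficients of $PB_w$, so it vanishes. Hence
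$$\sum_u\pi_u\big(f(u)-z\big)=-\frac1k\sum_{\pi_u>0}\pi_u<0.$$
Any negative term on the left provides the required site. ∎

**Remark.** On the ring one can take $P=1-Y_1$. The pattern is $\sigma(0)=1$ and $\sigma(1)=\sigma(-w)=\sigma(w+1)=0$, and it forces $f(0)<f(1)$.

Next we show that the values of $F$ spread out linearly in time.

**Lemma 5.** *Uniformly over all intervals $J$, we have $\mu_t(F\in J)\le|J|/(ct)+o(1)$.*

*Proof.* Let $\xi^x$ be the spin system with rates $\beta^\circ_t(x,\cdot)$ and $\delta^\circ_t(x,\cdot)$, and let $f^x$ denote its neighborhood averages. By (6) and locality, $\xi^x_t$ and $\sigma^x_t$ agree on $N(0)$ except with negligible probability. By monotonicity of the rates, $\xi^x\le\xi^{x'}$ for $x\le x'$.

Call $v$ *anchored* if the initial configuration shows the pattern of Lemma 4 on $v+W$ and no clock in $v+W$ ticks before time $1$. This has probability at least $(p/e)^{|W|}$, which is bounded below by a constant. By translation invariance there is a constant $c'>0$ such that, for every rank and every $z$, the event "$S=1,F<z$ or $S=0,F>z$" has conditional probability at least $2c'$ throughout $[0,t_*]$.

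Fix $s\in(0,1)$ and let $x'=x+s\le1$. At any given time, the functions
$$\alpha_1(z)=\mu(S=1,\ x<X<x',\ F<z),\qquad\alpha_0(z)=\mu(S=0,\ x<X<x',\ F>z)$$
therefore satisfy $\alpha_1+\alpha_0\ge2c's$. Since $\alpha_1$ is nondecreasing, there is a $z^*$ with $\alpha_1(z)\ge c's$ for $z>z^*$ and $\alpha_0(z)\ge c's$ for $z<z^*$.

A site $u$ with value $0$ in both $\xi^x$ and $\xi^{x'}$ becomes a disagreement at rate at least $\alpha_1(f^x(u))$. A site with value $1$ in both does so at rate at least $\alpha_0(f^x(u))$. Apply Lemma 4 to $\xi^x$ with $z=z^*$. It shows that for every anchored $v$, at all times up to $t_*$, some site of $v+W_0$ becomes a disagreement at rate at least $c's$.

Each anchoring event depends on only a bounded number of the others. By Chebyshev's inequality, with probability $1-o(1)$ there are $\Omega(k)$ anchored $v$ with $v+W_0\subseteq N(0)$.

Let $D=f^{x'}(0)-f^x(0)$ be the fraction of disagreements in $N(0)$. Each disagreement disappears at rate at most $1$. So on the above event the drift of $D$ is at least $2cs-D$ throughout $[0,t_*]$, for some constant $c>0$. The martingale part of $e^tD$ has variance $O(1/k)$. Hence, with probability $1-o(1)$ and uniformly in $x$, at time $t$ we have
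$$D\ge2cs(1-e^{-t})-o(1)>cst.$$

It follows that, with probability $1-o(1)$, an interval $J$ of length at most $cst$ contains at most one of the values $f^x(0),f^{x+s}(0),f^{x+2s}(0),\dots$. Integrating over $x\in[0,s)$ gives $\mu_t(F\in J)\le s+o(1)$. To finish, let $s$ range over an arbitrarily fine finite grid. ∎

We can now show that the rank essentially determines the neighborhood. Let
$$\ell_t(x)=p+qt(2x-1).$$
Write $F_t$ for the value of $f(0)$ in $\sigma_t^X$, and $\|\cdot\|$ for the $L^2$ norm.

**Lemma 6.** *We have $\|F_t-\ell_t(X)\|\le Ct^2+o(1)$.*

*Proof.* **The drift.** Up to a negligible error in norm, the drift of $F_t$ is
$$\Gamma_t=\frac1k\sum_{u\in N(0)}\Big[(1-\sigma(u))\,\beta^\circ_t(X,f(u))-\sigma(u)\,\delta^\circ_t(X,f(u))\Big].$$
Let $K=\{0,\dots,\lfloor\sqrt w\rfloor\}^d$. Translating a neighborhood by $j\in K$ changes $o(k)$ of its sites. Thus $|f(u+j)-f(u)|=o(1)$ in every configuration. Let $\bar\sigma(u)$ be the average of $\sigma$ over $u+K$. Comparing it with its initial value and counting the clocks which have ticked gives $\|\bar\sigma(u)-p\|\le t+o(1)$.

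By translation invariance and Lemma 5, uniformly in $x$, $z$ and $j\in K$,
$$\beta^\circ_t(x,z)=\mathbb E\big[\sigma(j);\ X<x,\ f(j)<z\big]=\mathbb E\big[\sigma(j);\ X<x,\ F<z\big]+o(1).$$
Average over $j$, and treat $\delta^\circ_t$ in the same way. With $G_1(x,z)=\mu_t(X<x,F<z)$ and $G_0(x,z)=\mu_t(X>x,F>z)$, we get
$$\beta^\circ_t=p\,G_1+O(t)+o(1),\qquad\delta^\circ_t=(1-p)\,G_0+O(t)+o(1).$$

Substitute this into $\Gamma_t$. By Lemma 5, $G_0$ and $G_1$ change by $o(1)$ when $z$ does. So we may shift the summation index by $j$ and average over $j\in K$, which replaces $\sigma(u)$ by $\bar\sigma(u)$ at a cost of $o(1)$. We then replace $\bar\sigma(u)$ by $p$, and the summand becomes $q(G_1-G_0)(X,f(u))$.

Let $H$ be the distribution function of $F_t$. By Lemma 5 its atoms have mass $o(1)$, so inclusion–exclusion gives $(G_1-G_0)(x,z)=x+H(z)-1+o(1)$. By the triangle inequality and translation invariance,
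$$\|\Gamma_t-q(2X-1)\|\le q\,\|H(F_t)-X\|+Ct+o(1).\tag{7}$$

**A contraction.** Put $h_t=F_t-\ell_t(X)$. Breaking ties at random, write $F_t=H^{-1}(R)$, where $H^{-1}$ is the quantile function and $R$ is uniform on $[0,1]$. Then $|R-H(F_t)|=o(1)$. By Lemma 5,
$$H^{-1}(r')-H^{-1}(r)\ge ct(r'-r)-o(1)\qquad\text{for }r<r'.$$
Thus $H^{-1}(r)-ctr$ is uniformly within $o(1)$ of a nondecreasing function.

Both $R$ and $X$ are uniform. The rearrangement inequality therefore gives $\mathbb E[\psi(R)(R-X)]\ge0$ for every nondecreasing $\psi$. Moreover, $\mathbb E[R-X]=0$ and
$$\mathbb E[R(R-X)]=\mathbb E[X(X-R)]=\tfrac12\|R-X\|^2.$$
Consequently,
$$\mathbb E[h_t(R-X)]=\mathbb E[F_t(R-X)]+2qt\,\mathbb E[X(X-R)]\ge\big(q+\tfrac c2\big)t\,\|R-X\|^2-o(1).$$
With $\theta=q/(q+\frac c2)<1$, the Cauchy–Schwarz inequality yields
$$q\,\|R-X\|\le\theta\,\|h_t\|/t+o(1).\tag{8}$$

Both $h_0$ and the martingale part of $F_t$ have norm $O(k^{-1/2})$. Let $\bar h(t)=\limsup_{w\to\infty}\|h_t\|$. Since $|\Gamma_t|\le1$, we have $\bar h(t)\le2t$. From (7), (8) and the reverse Fatou lemma,
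$$\bar h(t)\le\int_0^t\Big(\theta\,\frac{\bar h(s)}s+Cs\Big)ds.$$
So the finite number $\nu=\sup_{0<s\le t}\bar h(s)/s$ satisfies $\nu\le\theta\nu+Ct$. This gives $\bar h(t)\le Ct^2/(1-\theta)$. ∎

### 3.4 The Main Phase

We now construct a level $\zeta(t)<\tau$ which separates the neighborhoods of inner nodes from those of outer nodes. While it does so, almost every inner agent of type $A$ can swap with almost every outer agent of type $B$.

**Lemma 7.** *Let $0<x<x_0$, $a=1-p-x$, $0<\varepsilon<a/2$ and $T=(1-\varepsilon)(\log k)/a$. For large $w$, all $y\le x$ and almost all $t\in[1,T]$,*
$$\frac d{dt}M_t(y)\le-(a-\varepsilon)M_t(y)+\mathrm{negl}.$$

*Proof.* The condition $x<x_0$ is equivalent to $px(1-2\tau)<a\tau$. So we can fix $\tau'\in(p,\tau)$ and $\eta\in(0,\varepsilon)$ with
$$(px+\eta)(1-2\tau')<(a-\eta)\tau'.\tag{9}$$
Then fix a sufficiently small constant $0<t_0\le\min(t_*,\eta)$. We apply Lemma 3 to two pairs of functions $(y_1,\zeta_1)$ and $(y_2,\zeta_2)$. Let $\rho_1,\rho_2$ be the corresponding solutions of (5).

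**Step 1: Opening a gap.** Let $E(t)=\big(t_0\max(t,t_0^3)\big)^{2/3}$. For $t<t_0$ put
$$y_1=x,\quad\zeta_1=\ell_t(x)+E(t),\qquad y_2=x+\eta,\quad\zeta_2=\ell_t(x+\eta)-E(t).$$
For small $t_0$, the functions $\zeta_i$ and $\rho_i$ stay in $(p/2,\tau')$ up to time $t_0$.

By Lemma 6 and Chebyshev's inequality,
$$\mu_t\big(|F-\ell_t(X)|>2qt^{3/2}\big)\le Ct+o(1).$$
Write $\zeta_1=\ell_t(x')$ with $x'=x+E/(2qt)$. The rates of $\rho_1$ satisfy $b\le px+t$ and
$$g\ge\mu_t(S=0,\ X>x'+\sqrt t)-Ct-o(1)\ge(1-p)(1-x')-C\sqrt t-o(1).$$
Since $|\rho_1-p|\le t$, it follows that
$$\frac d{dt}\big(\rho_1-\ell_t(x)\big)\le\frac{E(t)}{2t}+C\sqrt t+o(1).$$

This derivative is also at most $2$. For $t\le t_0^3$ we therefore have $\rho_1-\ell_t(x)\le2t_0^3\le E(t)/2$. For larger $t\le t_0$ we use
$$\int_{t_0^3}^t\frac{E(s)}{2s}\,ds=\tfrac34\big(E(t)-E(t_0^3)\big)\qquad\text{and}\qquad Ct^{3/2}\le\tfrac18E(t).$$
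With bounded convergence, $\rho_1\le\ell_t(x)+\frac78E(t)+o(1)$ uniformly on $[0,t_0]$.

Similarly, write $\zeta_2=\ell_t(x'')$. The rates of $\rho_2$ satisfy $b\ge px''-C\sqrt t-o(1)$ and $g\le(1-p)(1-x-\eta)+t$. The same calculation gives $\rho_2\ge\ell_t(x+\eta)-\frac78E(t)-o(1)$.

Since $E$ is bounded away from $0$, the margins required in Lemma 3 hold on $[0,t_0)$. Furthermore,
$$\rho_2(t_0)-\rho_1(t_0)\ge2q\eta t_0-2t_0^{4/3}\ge q\eta t_0.$$

**Step 2: A separating level.** For $t\ge t_0$ put $y_1=y_2=x$ and $\zeta_1=\zeta_2=\zeta$. Here $\zeta(t)$ is the value of $(\rho_1+\rho_2)/2$ at the last time $t_0+j/k^2\le t$ with $j$ an integer. This defines all functions recursively. Now $\rho_1$ and $\rho_2$ have the same rates $b$ and $g$. With $\Lambda(t)=\int_{t_0}^t(b+g)$, we obtain
$$\rho_2-\rho_1\ge q\eta t_0\,e^{-\Lambda}.\tag{10}$$

Let $T'\le T$ be maximal such that on $[t_0,T']$
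$$\rho_2\le\frac{\tau+\tau'}2,\qquad\rho_1\ge k^{-1+\varepsilon/2},\qquad\rho_2-\rho_1\ge\frac{\rho_2}{(\log k)^2}.\tag{11}$$
These inequalities hold strictly at $t_0$. Under (11), both margins $\lambda$ of Lemma 3 are at most $\rho_2k^{-\varepsilon/4}\log k$, which is less than $(\rho_2-\rho_1)/2-k^{-2}$. So part (a) of that lemma applies to $\rho_1$ on $[0,T']$. Its conclusion and (6) supply the additional hypothesis of part (b) for $\rho_2$. Hence on $[t_0,T']$,
$$\mu_t(X<x,\ F\ge\zeta)=\mathrm{negl},\qquad\mu_t(X>x+\eta,\ F\le\zeta)=\mathrm{negl}.\tag{12}$$

Write $M=M_t(x)$. The total mass of type $A$ is $p$, so $\mu_t(S=0,X>x)=a+M$. With (12) we get
$$b\le M,\qquad a+M-\eta-\mathrm{negl}\le g\le a+M.\tag{13}$$

Let $y\le x$. By (2), the derivative of $M_t(y)$ is the rate of swaps which carry type $A$ from rank above $y$ to rank below $y$, minus the rate of the opposite swaps. A swap of the first kind requires $F>1-\tau$ at the inner node, so this rate is negligible by (12). The second rate is at least $\mu_t(S=1,X<y,F<\zeta)\,g$. Therefore
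$$\frac d{dt}M_t(y)\le-g\,M_t(y)+\mathrm{negl}.\tag{14}$$
Since $g\ge a-\varepsilon$ for large $w$, it remains to prove that $T'=T$.

**Step 3: The gap persists.** We have $M_{t_0}(x)\le px+\eta$. So on $[t_0,T']$, inequality (14) gives
$$M\le(px+\eta)\exp\Big(-\int_{t_0}^tg\Big)+\mathrm{negl}.\tag{15}$$
In particular, $\int_{t_0}^tb\le\int_{t_0}^tM=O(1)$. By (13) it follows that $\Lambda\le at+O(1)\le(1-\varepsilon)\log k+O(1)$. We now improve each inequality in (11).

- By (5) and (13), $\dot\rho_2\le(1-2\rho_2)M-(a-\eta)\rho_2+\mathrm{negl}$. By (9) and (15), this is negative whenever $\rho_2\ge\tau'$. Hence $\rho_2\le\tau'$.
- By (5), $\rho_1\ge\rho_1(t_0)e^{-\Lambda}=\Omega(k^{-1+\varepsilon})$.
- By (5) and (15), $\frac d{dt}(e^\Lambda\rho_2)=e^\Lambda b\le\exp\big(\int_{t_0}^tb\big)+\mathrm{negl}=O(1)$. Thus $\rho_2=O(e^{-\Lambda}\log k)$, and (10) gives $\rho_2-\rho_1=\Omega(\rho_2/\log k)$.

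For large $w$, all inequalities in (11) are therefore strict at $T'$. By continuity, $T'=T$. ∎

## 4 Segregation in Stable Placements

We are now ready to describe the stable placement which the random process reaches.

**Theorem 3.** *Let $d\ge1$, $0<p<\tau\le\frac12$ and*
$$0<y<x_0=\frac{\tau(1-p)}{\tau(1-p)+p(1-\tau)}.$$
*There is a $\gamma>0$ such that, for large windows, the random process of the cf-SSG on the $d$-dimensional torus ends with at most $k^{-\gamma}n$ agents of type $A$ in $Z_y$.*

*Proof.* One application of Lemma 7 does not quite reach the density $o(1/k)$ which Theorem 1 needs, so we apply it twice. Choose $y<x_1<x_2<x_0$. Put $a_i=1-p-x_i$ and $T_i=(1-\varepsilon)(\log k)/a_i$. Then $a_1>a_2>0$ and $T_1<T_2$.

We bound $M_t(x_1)$ by Lemma 7, with $x=x_1$ on $[1,T_1]$ and with $x=x_2$ on $[T_1,T_2]$. This gives $M_{T_2}(x_1)=O(k^{-\kappa})$, where
$$\kappa=(1-\varepsilon)\Big[\frac{a_1-\varepsilon}{a_1}+(a_2-\varepsilon)\Big(\frac1{a_2}-\frac1{a_1}\Big)\Big].$$
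As $\varepsilon\to0$, the exponent $\kappa$ tends to $2-a_2/a_1>1$. Fix $\varepsilon<a_2/2$ with $\kappa>1$, and let $\gamma=(\kappa-1)/2$.

The flows in Section 3 were chosen arbitrarily, one for each $w$. Hence, for all large $w$, every flow satisfies
$$M_{T_2}(x_1)<\frac{k^{-\gamma}}{2(k+1)}.$$
Fix such a $w$. By Lemma 2, with probability tending to $1$, the set $Z_{x_1}$ contains fewer than $k^{-\gamma}n/(2(k+1))$ agents of type $A$ at time $T_2$. By Theorem 1, at all later times $Z_y$ contains at most $\frac12k^{-\gamma}n+O(n/L)$ of them. ∎

**Corollary 1.** *Let $d\ge1$, $\tau=\frac12$, $0<p<\frac12$ and $0<\varepsilon<1$. For large windows, the random process ends in a placement in which, with at most $\varepsilon n$ exceptions, all agents in $Z_{1-p}$ have type $B$ and all other agents have type $A$.*

*Proof.* Here $x_0=1-p$. Theorem 3 with $y=1-p-\varepsilon/4$ shows that $Z_{1-p}$ contains at most $\varepsilon n/3$ agents of type $A$. With probability tending to $1$ there are $pn+o(n)$ agents of type $A$ in total. Hence at most $\varepsilon n/3+o(n)$ agents of type $B$ live outside $Z_{1-p}$. ∎

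**Remark.** On the ring, both types start at average distance about $n/4$ from the center. For $\tau=\frac12$ and large windows, the majority ends at about $(1-p)n/4$. The minority ends at about $(2-p)n/4$, which is asymptotically the worst possible value.

**Remark.** The displacement is caused by the dynamics and does not follow from stability. On a large ring with $\tau\le\frac12$, place the minority on one arc around the center. All agents are happy, so this placement is stable by Lemma 1. The distance term of the social cost in [6] does not detect the displacement either, since it is the same for all placements of the cf-SSG.

## 5 Conclusion and Open Questions

A location preference which all agents share, and which only breaks ties, can decide where each group lives. On tori with large windows and $p<\tau\le\frac12$, random improving swaps remove almost the entire minority from more than half of the city. At $\tau=\frac12$ they separate the two types almost completely.

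Several questions remain. Between $\tau=c_d\,p$ and $\tau=p$, almost all agents start out happy, and rare cascades should decide whether the minority is displaced. Is there a sharp threshold, and does it depend on the dimension? For $p<\tau<\frac12$ we do not know the exact size of the cleared region. Our proof also gives no explicit bounds on how large $w$ and $L$ must be. Finally, it would be interesting to know who gets the center in the Jump Schelling Game, where improving moves can cycle [6].
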